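# Optimal Uniform OPE for Every Policy Class: Model-based Estimation, Gaussian Complexity and Combinatorial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform offline policy evaluation (OPE) asks for value estimates that are accurate for all policies of a class at once. Sharp rates have been known only for a few special classes. Yin and Wang (2021) asked for a general complexity measure in the role that Rademacher complexity and VC dimension play in supervised learning. We give such a theory for time-homogeneous tabular MDPs with horizon $H$, total reward at most one, and $N$ samples per state-action pair.

First, for *every* class of policies and rewards, the worst-case error of the model-based plug-in estimator is at most four times the minimax error with half the data, plus $8H/N$. Second, this error is $O(\mathfrak G+H/N)$, where $\mathfrak G$ is the worst-case Gaussian complexity of the efficient influence functions of the class. Up to a constant, $\mathfrak G$ is also the asymptotic minimax error. So the asymptotic upper bound for any class holds at every sample size, with no logarithmic loss and no higher-order term that depends on the class or the number of states. Third, we identify a combinatorial dimension that determines, up to logarithms and for a fixed action set, the distribution-free episode complexity of both uniform OPE and learning within the class. For nonparametric stochastic policies it grows polynomially in $H$.

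## 1 Introduction

In offline reinforcement learning, policies must be judged from logged data alone. Usually there are many candidates, and the one finally deployed is chosen after looking at their estimated values. *Uniform OPE*, introduced by Yin, Bai and Wang (2021), makes such a choice safe by controlling all the errors together. If $\widehat\pi$ maximizes the estimate $\widehat v^\pi$ over a class $\Pi$, then

$$\sup_{\pi\in\Pi}v^\pi-v^{\widehat\pi}\le 2\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|.$$

Yin and Wang (2021) studied two classes in time-homogeneous MDPs with $S$ states. Rescale values to $[0,1]$, and let $d_m$ be the smallest state-action occupancy of the behavior policy. For the class of all policies, they gave a lower bound of $\Omega(S/d_m\epsilon^2)$ episodes for model-based methods. For policies near the empirical optimum, they proved an error bound of

$$\widetilde O\Big(\frac1{\sqrt{nd_m}}+\frac{H^{1.5}S^{0.5}}{nd_m}\Big)$$

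from $n$ episodes. They left open how to remove such higher-order terms, and they asked for instance-dependent bounds and a general complexity measure.

The classes used in practice, such as decision trees or softmax policies, are neither of these two. Classical empirical process theory does not directly apply to them. A model-based value estimate is a polynomial of degree up to $H$ in the data, and the same samples are reused at every step. We therefore ask:

> *Which property of a policy class determines the cost of uniform OPE, and which estimator attains that cost?*

### 1.1 Related works

**Evaluating one policy.** Efficiency bounds, influence functions and minimax rates are developed by Kallus and Uehara (2020), Yin and Wang (2020) and Duan, Jia and Wang (2020). Ren et al. (2021) prove the nearly horizon-free rate $\widetilde O(1/\sqrt{nd_m})$ for the plug-in estimator.

**Complexity of policy classes.** Kearns, Mansour and Ng (1999), Ng and Jordan (2000) and Jain and Varaiya (2006) prove VC-type upper bounds by averaging over independent simulated scenarios. That idea would also give our upper bounds for finite classes, with a different estimator. Athey and Wager (2021) use the Rademacher complexity of efficient scores for one-step decisions. Duan, Jin and Li (2021) use Rademacher complexities of value-function classes. Jia et al. (2023) study policy classes without a coverage assumption. To our knowledge, no earlier work identifies an optimal estimator for uniform OPE over an arbitrary class in MDPs.

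**Higher-order terms.** These have been reduced one problem at a time. Examples are Agarwal, Kakade and Yang (2020), Li et al. (2020) and Zurek and Chen (2026) for planning with a generative model, and Ridel and Cohen (2026) for reward-agnostic exploration. Jin et al. (2020) show that the related reward-free problem costs an extra factor $S$.

**Techniques.** Our symmetrization descends from the Maurey–Pisier rotation argument (Pisier, 1986). The half-turn with random signs is the device behind scaled Enflo type (Mendel and Naor, 2007). The discrepancy in Section 3 is a nonlinear form of the maximal discrepancy of Bartlett, Boucheron and Lugosi (2002). Running a learner on an empirical distribution is an idea used by Shalev-Shwartz et al. (2010).

### 1.2 Our contribution

**One estimator is optimal for every class.** The plug-in estimator is minimax optimal up to a factor $4$ in error, a factor $2$ in data and an additive $8H/N$ (Theorems 3.1 and 4.1). For time-inhomogeneous MDPs the additive term vanishes.

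**A Gaussian complexity without burn-in.** Theorem 4.2 bounds the uniform error by a first-order quantity at every sample size. It has an instance-dependent form, in which the complexity is computed in the fitted model. The same quantity gives the leading terms of both the global and the local rates (Proposition 4.4).

**A combinatorial dimension.** Theorem 5.2 characterizes uniform OPE and learning within a class by the fat-shattering dimension of $\sqrt{1+H\pi}$. The table lists the resulting episode complexities for uniform OPE, under the conditions of Section 5. The lower bounds hold for all estimators.

| Policy class | Episodes |
|---|---|
| All policies, with $\log A\lesssim S$ | $\Theta(S/d_m\epsilon^2)$ |
| Stationary deterministic, Natarajan dimension $D$ | $\widetilde\Theta(D/d_m\epsilon^2)$ |
| $\alpha$-Hölder stochastic policies on $[0,1]^k$ | $\widetilde\Theta\big(H^{k/2\alpha}\epsilon^{-\max(2,k/\alpha)}/d_m\big)$ |

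## 2 Problem setup

**Episodic stationary MDPs.** There are $S$ states and $A$ actions. We write $x=(s,a)$, and $P_x$ is the law of the next state, the same at every step. A *task* $f=(\pi,r,\nu)$ consists of a Markov policy, nonnegative rewards $r_h(x)$ and an initial distribution. The policy may be stochastic and time dependent. Tasks are known and $P$ is unknown.

Let $v_f(P)$ be the expected total reward over $H$ steps, and let $V_h^{f,P}$ be the value function, with $V_{H+1}=0$. Let $d_h^{f,P}(x)$ be the probability of visiting $x$ at step $h$, and put $w^{f,P}(x)=\sum_hd_h^{f,P}(x)$. Subtracting Bellman equations gives the simulation identity

$$v_f(Q)-v_f(P)=\sum_{h,x}d_h^{f,Q}(x)\,(Q_x-P_x)V_{h+1}^{f,P}.\tag{1}$$

**Assumption 2.1.** For every task and kernel considered, the total reward is at most $1$ almost surely.

This property passes to kernels with smaller support. Per-step rewards in $[0,1]$ are covered after division by $H$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants.

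**Offline data.** We use two models.

- In the *fixed-count model* we observe $N_x$ independent draws from each $P_x$. We write $N=(N_x)$ and $N_{\min}=\min_xN_x$.
- In the *episode model* we observe $n$ episodes of an unknown behavior policy $\mu$, which has its own initial distribution. We assume $d^\mu(x):=\frac1H\sum_h\mathbb P_\mu(x_h=x)\ge d_m$ for all $x$.

**Lemma 2.2.** Fix counts $N_x\le\lceil nHd^\mu(x)/2\rceil$. The first $N_x$ recorded successors of each pair can be coupled with a fixed-count sample so that the two agree, except with probability $SAe^{-nd_m/8}$.

*Proof.* Draw an infinite i.i.d. list from each $P_x$, and generate the episodes by reading the next unused entry at every visit. The number of visits to $x$ is a sum of $n$ independent variables in $[0,H]$, with total mean $nHd^\mu(x)$. Apply the multiplicative Chernoff bound and a union bound. ∎

In the episode model our estimator uses the first $N=\lceil nHd_m/2\rceil$ successors of each pair, so that $H/N\le2/(nd_m)$.

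### 2.1 Uniform convergence over a class of tasks

Fix any class $\mathcal F$ of tasks. Write $v(P)=(v_f(P))_{f\in\mathcal F}$ and $\|z\|=\sup_{f\in\mathcal F}|z_f|$. A task can fix the first state and action, so this norm includes sup-norm errors of $Q$-functions.

**Definition 2.3.** A family $\mathcal P$ of kernels is *support-closed* if $Q\in\mathcal P$ whenever $P\in\mathcal P$ and $\operatorname{supp}Q_x\subseteq\operatorname{supp}P_x$ for all $x$.

Examples are all kernels, kernels on a given transition graph, and kernels with a bounded number of successors per pair. So are layered kernels, which represent time-inhomogeneous MDPs.

Let $\widehat P$ be the empirical kernel of a fixed-count sample. The minimax risk and the plug-in risk are

$$R_N^\star=\inf_T\sup_{P\in\mathcal P}\mathbb E\|T-v(P)\|,\qquad \widehat R_N=\sup_{P\in\mathcal P}\mathbb E\|v(\widehat P)-v(P)\|,$$

where $T$ ranges over all randomized estimators. We state results in expectation. Taskwise medians over $O(\log(1/\delta))$ independent batches turn them into bounds that hold with probability $1-\delta$.

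## 3 Statistical hardness for an arbitrary class

Let $\widehat P,\widehat P'$ be independent empirical kernels with counts $N$, drawn from $P$. Define the *discrepancy*

$$\Delta_N(P)=\mathbb E\|v(\widehat P)-v(\widehat P')\|.$$

It lower bounds the error of every estimator. The hard instances are the empirical kernels themselves, so the bound is local to $P$.

**Theorem 3.1 (lower bound for every class).** Fix $P$, $\mathcal F$ and $N$. Draw a kernel $Q$ from the law of $\widehat P$, and give an estimator $T$ exactly $\lfloor N_x/2\rfloor$ independent draws from each $Q_x$. Then

$$\mathbb E\|T-v(Q)\|\ge\tfrac14\Delta_N(P).$$

Hence $R^\star_{\lfloor N/2\rfloor}\ge\frac14\sup_{P\in\mathcal P}\Delta_N(P)$ for every support-closed $\mathcal P$.

*Proof.* Let $b$ be the left side, and let $Y$ be the sample with $Q=\widehat P(Y)$. The estimator receives $Y_J$, where $J$ lists $\lfloor N_x/2\rfloor$ independent uniform indices for each $x$.

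Fix index sets $I_x$ of size at least $\lfloor N_x/2\rfloor$. Let $Y'$ agree with $Y$ on these sets and be drawn afresh from $P$ elsewhere. For each $x$, choose a permutation $\tau_x$, depending only on $J$, that moves all indices used by $J$ into $I_x$.

Each row of $Y$ is exchangeable, and $\widehat P(Y)$ ignores order. Therefore $(Y_{\tau(J)},\widehat P(Y))$ and $(Y'_{\tau(J)},\widehat P(Y'))$ both have the law of $(Y_J,Q)$. Moreover $Y_{\tau(J)}=Y'_{\tau(J)}$. Run $T$ once on this common sample. The triangle inequality gives

$$\mathbb E\|v(\widehat P(Y))-v(\widehat P(Y'))\|\le2b.$$

Apply this twice. First keep the first $\lfloor N_x/2\rfloor$ entries of each row and redraw the others. Then keep the redrawn entries and redraw the first ones. The final sample is independent of $Y$, so $\Delta_N(P)\le4b$. ∎

## 4 Optimal uniform OPE for every class via the plug-in method

### 4.1 The estimators and the complexity measure

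Besides $v(\widehat P)$ we use a randomly weighted variant. Arrange $2N_x$ samples from $P_x$ in pairs $(Y_{x,i},Y'_{x,i})$. Draw independent angles $\varphi_{x,i}$, uniform on $[0,\pi/2]$, and set

$$\widetilde P_x=\frac1{N_x}\sum_{i=1}^{N_x}\Big(\cos^2\varphi_{x,i}\;\delta_{Y_{x,i}}+\sin^2\varphi_{x,i}\;\delta_{Y'_{x,i}}\Big).$$

By (1), the derivative of $v_f$ at $P$ in a direction $\dot P$ is $\sum_{x,y}\dot P_x(y)\psi_{f,P}(x,y)$, where

$$\psi_{f,P}(x,y)=\sum_hd_h^{f,P}(x)\big(V_{h+1}^{f,P}(y)-P_xV_{h+1}^{f,P}\big)$$

is the efficient influence function. With independent standard normals $g_{x,y}$, define the *Gaussian complexity*

$$\mathfrak G_N(P)=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{x,y}g_{x,y}\sqrt{P_x(y)/N_x}\;\psi_{f,P}(x,y)\Big|,\qquad\mathfrak G_N^\star=\sup_{P\in\mathcal P}\mathfrak G_N(P).$$

For a single task, the variance of the inner sum is the Cramér–Rao bound. Note that $\mathfrak G_{kN}=\mathfrak G_N/\sqrt k$.

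### 4.2 Main results

**Theorem 4.1 (the plug-in estimator is optimal for every class).** For all $P$, $\mathcal F$ and $N$,

$$\tfrac12\Delta_N(P)\le\mathbb E\|v(\widehat P)-v(P)\|\le\Delta_N(P)+\frac{8H}{N_{\min}}.$$

Consequently, for every support-closed $\mathcal P$,

$$R_N^\star\le\widehat R_N\le4R^\star_{\lfloor N/2\rfloor}+\frac{8H}{N_{\min}}.$$

**Theorem 4.2 (Gaussian complexity, without burn-in).** Let $\mathcal F$ and $N$ be arbitrary, and let $\mathcal P$ be support-closed.

(a) For every $P$,
$$\mathbb E\|v(\widetilde P)-v(P)\|\le8\,\mathbb E\,\mathfrak G_N(\widetilde P)+\frac{8H}{N_{\min}}.$$

(b) $\widehat R_N\le C\big(\mathfrak G_N^\star+H/N_{\min}\big)$.

(c) $\liminf_{k\to\infty}\sqrt k\,R^\star_{kN}\ge\frac14\mathfrak G_N^\star$.

For layered kernels the terms $H/N_{\min}$ can be dropped from Theorem 4.1 and from part (a).

Parts (b) and (c) remove higher-order terms from all worst-case bounds for uniform OPE over a fixed class. Suppose some estimator has worst-case error $a/\sqrt N+o(1/\sqrt N)$, where the remainder may depend arbitrarily on $S$, $A$, $H$ and the class. Then the plug-in estimator has error $O(a/\sqrt N+H/N)$ for every $N$.

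Both theorems rest on a bias bound, which is proved in Appendix A.

**Lemma 4.3 (bias).** Let $Q_x=\sum_ip_{x,i}\delta_{Y_{x,i}}$, where the $Y_{x,i}\sim P_x$ are independent and the $p_{x,i}\le\lambda$ are fixed probability weights. Then $|\mathbb Ev_f(Q)-v_f(P)|\le8H\lambda$ for every task $f$. For layered kernels the bias is zero.

*Proof of Theorem 4.1.* The lower bound is the triangle inequality. Jensen's inequality gives $\mathbb E\|v(\widehat P)-\mathbb Ev(\widehat P)\|\le\Delta_N(P)$. Add the bias from Lemma 4.3 and apply Theorem 3.1. ∎

The complexity is easy to estimate in the standard cases.

**Proposition 4.4 (finite, global and local classes).**

(i) For $K$ tasks, $\mathfrak G_N(P)^2\le\frac12\log(2K)\max_{f,x}w^{f,P}(x)/N_x$.

(ii) If each $P_x$ has at most $B$ successors, then for every class
$$\mathfrak G_N(P)\le\tfrac12\big(\sqrt B+\sqrt{2\log(SA)}\big)\sqrt{H/N_{\min}}.$$

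(iii) Fix a reward, and take the policies with $\max_h\|V_h^\pi-V_h^\star\|_\infty\le\epsilon_{\rm opt}$ under $P$. Then
$$\mathfrak G_N(P)\lesssim\frac{\sqrt{H\log(2SAH)}+H\epsilon_{\rm opt}\sqrt{S+\log A}}{\sqrt{N_{\min}}}.$$

When $N_x\asymp nHd^\mu(x)$, the maximum in (i) is the concentrability coefficient divided by $n$, up to a constant. In (iii) the factor $S$ disappears at $\epsilon_{\rm opt}=1/\sqrt{HS}$, which is the radius of Yin and Wang (2021) in our units.

Part (ii), Theorem 4.2(b) and Lemma 2.2 give the following.

**Corollary 4.5.** With $n\ge C(S+\log A)/(d_m\epsilon^2)$ episodes, the plug-in estimator has expected uniform error at most $\epsilon$ over all policies, rewards and initial distributions.

### 4.3 Symmetrization by rotating samples

Classical symmetrization swaps real and ghost samples, and it relies on linearity. For nonlinear maps on the discrete cube, Pisier's inequality loses a logarithm that is necessary in general (Talagrand, 1993). Ivanisvili, van Handel and Volberg (2020) avoid the loss by using biased signs.

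We instead move continuously from one fitted model to an independent copy. The path is built so that, at each moment, the direction of motion is independent of the current model. In this subsection $\pi$ denotes the number.

*Proof of Theorem 4.2(a).* For each slot $j=(x,i)$ with $i\le N_x$, draw four samples $Z_j^0,\dots,Z_j^3$ from $P_x$, with superscripts read modulo $4$. Draw also a uniform angle $\theta_j\in\mathbb R/2\pi\mathbb Z$ and a uniform sign $\zeta_j$. All of these are independent.

Write $\theta_j=k_j\pi/2+\varphi_j$ with $\varphi_j\in[0,\pi/2)$, and define

$$Q(\theta)_x=\frac1{N_x}\sum_{j=(x,i)}\Big(\cos^2\varphi_j\;\delta_{Z_j^{k_j}}+\sin^2\varphi_j\;\delta_{Z_j^{k_j+1}}\Big).$$

This kernel is continuously differentiable in $\theta$ and has the law of $\widetilde P$.

*Step 1: a half-turn gives an independent copy.* Modulo $2\pi$, the vector $\theta+\pi\zeta$ does not depend on $\zeta$. Given $\theta$, the kernels $Q(\theta)$ and $Q(\theta+\pi\zeta)$ have the same weights and use disjoint samples. They are therefore conditionally i.i.d. Jensen's inequality and Lemma 4.3 give

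$$\mathbb E\|v(\widetilde P)-v(P)\|\le\int_0^\pi\mathbb E\Big\|\frac{d}{dt}v\big(Q(\theta+t\zeta)\big)\Big\|\,dt+\frac{8H}{N_{\min}}.$$

*Step 2: the velocity is a Rademacher sum.* For fixed $t$, the vector $\theta+t\zeta$ is uniform and independent of $(\zeta,Z)$. Condition on it and on $Z$, and let $Q,k_j,\varphi_j$ refer to this position. The derivative of $v_f$ is $\sum_j\zeta_ja_j(\psi_{f,Q})$, where

$$a_j(\psi)=\frac{2\cos\varphi_j\sin\varphi_j}{N_x}\Big(\psi(x,Z_j^{k_j+1})-\psi(x,Z_j^{k_j})\Big).$$

The signs are still independent and uniform. Replacing them by standard normals costs a factor at most $\sqrt{\pi/2}$.

*Step 3: comparison with $\mathfrak G_N(Q)$.* The variance of a two-point law is at most its second moment. Hence, for every function $\psi$,

$$\sum_ja_j(\psi)^2\le4\sum_{x,y}\frac{Q_x(y)}{N_x}\psi(x,y)^2.$$

By Lemma E.1, the expected supremum of the Gaussian sum is at most $2\mathfrak G_N(Q)$. The integral in Step 1 is thus at most $2\pi\sqrt{\pi/2}\;\mathbb E\mathfrak G_N(\widetilde P)$, and $2\pi\sqrt{\pi/2}<8$. ∎

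Parts (b) and (c), and Proposition 4.4, are proved in Appendix B.

## 5 Distribution-free setting: the dimension of a policy class

VC theory fixes a class and takes the worst case over environments. We do the same. Let $\Pi$ be a class of maps from an arbitrary observation set $\mathcal O$ to distributions over actions. An *instance* consists of:

- a finite MDP, with a reward and an initial distribution;
- known maps $\omega_h$ from states to $\mathcal O$, so that $\pi$ acts by $\pi(\cdot\mid\omega_h(s))$;
- a behavior policy with occupancy at least $d_m$ on every pair.

Let $n_{\rm OPE}$ be the least number of episodes with which some estimator has expected uniform error at most $\epsilon$ on every instance. Let $n_{\rm learn}$ be the same quantity for choosing a policy in $\Pi$ whose expected value is within $\epsilon$ of the best in $\Pi$.

**Definition 5.1.** Put $u_\pi(o,a)=\sqrt{1+H\pi(a\mid o)}$. Let $\mathrm{fat}_\gamma$ be the largest $D$ for which there are points $(o_i,a_i)$ and levels $t_i$, $i\le D$, with the following property: for every $\zeta\in\{\pm1\}^D$, some $\pi\in\Pi$ satisfies $\zeta_i(u_\pi(o_i,a_i)-t_i)\ge\gamma$ for all $i$. The *dimension* of $\Pi$ is

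$$\dim_\epsilon(\Pi)=\sup_{\epsilon\le\gamma\le1}\gamma^2\,\mathrm{fat}_\gamma.$$

The transformation $u_\pi$ reflects what one episode can detect. An action probability near $1/2$ can be resolved to about $1/\sqrt H$, and one near $0$ to about $1/H$.

**Theorem 5.2 (dimension theorem).** Let $\epsilon\in(0,1)$ and $\iota=\log(3H/(d_m\epsilon))$.

(a) The plug-in estimator has expected uniform error at most $\epsilon$ on every instance once
$$n\ge CA^2\iota^4\;\frac{1+\dim_{c\epsilon/A}(\Pi)}{d_m\epsilon^2}.$$

(b) Let $H\ge4$, $\gamma\in(0,1]$, and let $D$ be an integer with $1\le D\le\mathrm{fat}_\gamma$. If $\epsilon\le c\gamma/\log(2/\gamma)$ and $d_m\le1/(2ADH^3)$, then
$$\min(n_{\rm OPE},n_{\rm learn})\ge\frac{c}{A\log(2/\gamma)}\cdot\frac{\gamma^2D}{d_m\epsilon^2}.$$
The hard instances have time-independent rewards in $[0,1/H]$.

For a fixed action set, small $d_m$ and $\dim_\epsilon(\Pi)\gtrsim1$, both complexities are therefore $\widetilde\Theta(\dim_\epsilon(\Pi)/d_m\epsilon^2)$, up to a logarithmic change in the scale $\epsilon$ of the dimension.

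If the action probabilities have finite pseudo-dimension, that number bounds $\dim_\epsilon(\Pi)$, and the horizon enters only through logarithms. For larger classes this fails. Take two actions, with $\pi(1\mid\cdot)$ ranging over a fixed $\alpha$-Hölder ball of functions from $[0,1]^k$ to $[1/4,3/4]$. Then $\mathrm{fat}_\gamma\asymp(\sqrt H/\gamma)^{k/\alpha}$ for small $\gamma$. This gives the last row of the table in Section 1.2. Its polynomial factor in $H$ is necessary even though the total reward is at most one.

For deterministic policies, the dependence on $A$ is only logarithmic and no observation map is needed. The Natarajan dimension is the largest number of states, each with two designated actions, on which the class realizes every combination.

**Theorem 5.3.** Let $\Pi$ be a class of stationary deterministic policies on a fixed, fully observed state space, with Natarajan dimension $D\ge3$. If $H\ge4$, $\epsilon\le c$ and $d_m\le1/(2SA)$, then

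$$\frac{cD}{d_m\epsilon^2}\le n_{\rm OPE}\le\frac{C\min\{D\log(SA),\,S+\log A\}}{d_m\epsilon^2}.$$

With $D=S$, this extends the global lower bound of Yin and Wang (2021) to all estimators. They also show that learning over all policies is cheaper than evaluating them. That is consistent with Theorem 5.2(b), whose hard instances give different states the same observation.

The upper bounds of this section are proved in Appendix C and the lower bounds in Appendix D.

## 6 Further discussion: anchor representations and games

Suppose $P_{s,a}=\sum_k\lambda_k(s,a)P_k$ with known convex weights, and we have $N_k$ samples from each anchor distribution $P_k$. Generate a transition by first drawing an anchor $x_h\sim\lambda(s_h,a_h)$ and then a state from $P_{x_h}$.

The proofs of Theorems 3.1, 4.1 and 4.2 use only that the reward and $x_h$ have a known joint law given $(h,s_h)$. They therefore hold unchanged with $x$ ranging over the anchors, for finite state spaces of any size. They also apply to Markov games, with $a$ the joint action and one task for each player and joint Markov policy.

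## 7 Conclusion and future works

The plug-in estimator is essentially minimax optimal for uniform OPE over every fixed class. Its error is governed by a discrepancy at each instance, by a Gaussian complexity to first order, and by a combinatorial dimension in the distribution-free setting. Three limitations remain.

**Data-dependent classes.** Our finite-sample bounds concern classes fixed in advance. Proposition 4.4(iii) recovers the leading term for the population local class. We do not improve the finite-sample bound of Yin and Wang (2021) for their empirical local class.

**Instance-wise lower bounds for episodes.** Theorem 3.1 is proved for fixed counts. For episodes, the upper bounds carry over, but our lower bounds are the worst-case ones of Section 5.

**Large action sets.** The two bounds in Theorem 5.2 differ by a polynomial in $A$. Closing this gap for stochastic policies may require a vector-valued dimension.

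# Appendix

Throughout, for a task and kernel $P$ clear from context, put

$$\xi_{h,x}(y)=V_{h+1}(y)-P_xV_{h+1},\qquad\sigma_{h,x}^2=P_x\xi_{h,x}^2.$$

## A Proof of the bias bound (Lemma 4.3)

For layered kernels, $v_f$ is affine in each row and the rows of $Q$ are independent, so the bias is zero. In general we may assume $H\lambda\le1/8$, since values lie in $[0,1]$.

Here $V_h$, $\xi_{h,x}$ and $\sigma_{h,x}$ refer to $P$, while the occupancies $d_{h,x}$ and $w_x=\sum_hd_{h,x}$ refer to $Q$. Put $e_{h,x}=Q_x\xi_{h,x}$ and

$$\Xi=\mathbb E\sum_{h,x}d_{h,x}\,Q_x\xi_{h,x}^2,\qquad\Lambda=\mathbb E\sum_{h,x}d_{h,x}|e_{h,x}|.$$

When $(h,x)$ is fixed we drop these subscripts and write $p_i=p_{x,i}$ and $\xi_i=\xi_{h,x}(Y_{x,i})$.

**Step 1: deleting one sample.** Let $Q^{x,i}$ be $Q$ with row $x$ replaced by $(Q_x-p_i\delta_{Y_{x,i}})/(1-p_i)$. Let $d^i_{h,x}$ be its occupancy at $(h,x)$. This variable is independent of $Y_{x,i}$. We claim

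$$d^i_{h,x}\le2d_{h,x},\qquad\sum_ip_id^i_{h,x}\ge\tfrac12d_{h,x}.\tag{2}$$

The first bound holds because $Q^{x,i}\le Q/(1-\lambda)$ entrywise and $(1-\lambda)^H\ge1/2$.

For the second, generate a path of $Q$ by drawing sample indices. A path that avoids the index $(x,i)$ is at least as likely under $Q^{x,i}$ as under $Q$. Any path uses indices of total weight at most $H\lambda\le1/2$. Averaging over $i$ with weights $p_i$ proves the claim.

**Step 2: the effect of a deletion.** Fix $(h,x)$, and let $G_t(y)=\mathbb P_Q(x_h=x\mid s_t=y)$. We have

$$Q_x-Q_x^{x,i}=\frac{p_i}{1-p_i}\big(\delta_{Y_{x,i}}-Q_x\big).$$

Apply (1) to the kernels $Q^{x,i}$ and $Q$, with a unit reward at $(h,x)$. Together with (2), this gives

$$|d_{h,x}-d^i_{h,x}|\le4\lambda\sum_{t<h}d_{t,x}\,\big|G_{t+1}(Y_{x,i})-Q_xG_{t+1}\big|.$$

The law of total variance for the indicator of $\{x_h=x\}$ gives $\sum_{t<h}d_{t,x}\operatorname{Var}_{Q_x}(G_{t+1})\le d_{h,x}$. By Cauchy–Schwarz,

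$$\sum_ip_i(d_{h,x}-d^i_{h,x})^2\le16\lambda^2w_xd_{h,x}.$$

Since $\sum_{h,x}w_x=H^2$, further applications of Cauchy–Schwarz yield

$$\Gamma:=\mathbb E\sum_{h,x}\sum_ip_i|d-d^i|\,|\xi_i|\le4\lambda\,\mathbb E\sum_{h,x}\sqrt{w_x}\sqrt{d\,Q_x\xi^2}\le4H\lambda\sqrt\Xi.\tag{3}$$

By (1), the bias is $\mathbb E\sum_{h,x}\sum_ip_i\,d\,\xi_i$. Independence gives $\mathbb E[d^i\xi_i]=0$, so the absolute bias is at most $\Gamma$. It remains to show $\sqrt\Xi\le2$.

**Step 3: $\Xi\le1/4+\Lambda$.** Draw a trajectory under $Q$, and define

$$M_h=\sum_{t<h}r_t+V_h(s_h)-\tfrac12,\qquad M_h'=\sum_{t\le h}r_t+P_{x_h}V_{h+1}-\tfrac12.$$

The trajectory has positive probability under $P$. Both quantities are thus conditional expectations under $P$ of the total reward minus $1/2$, and they lie in $[-1/2,1/2]$.

The conditional mean of $M_h'$ given the history up to $s_h$ is $M_h$. Also $M_{h+1}=M_h'+\xi_{h,x_h}(s_{h+1})$. Therefore

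$$\mathbb EM_{h+1}^2\ge\mathbb EM_h^2+\mathbb E\,\xi_{h,x_h}(s_{h+1})^2-\mathbb E|e_{h,x_h}|.$$

Summing over $h$ proves the claim.

**Step 4: bounding $\Lambda$.** Fix $(h,x)$ with $\sigma>0$; otherwise $e=0$. Let $\tau=\sigma\sqrt\lambda$, and let $\chi(z)$ be $z/\tau$ clipped to $[-1,1]$. Then $|e|\le e\chi(e)+\tau/4$.

The pair consisting of $d^i$ and $e^i=e-p_i\xi_i$ is independent of $Y_{x,i}$. Hence $\mathbb E[d^i\chi(e^i)\xi_i]=0$, and

$$\mathbb E[d\,e\chi(e)]=\sum_ip_i\mathbb E\big[(d-d^i)\chi(e)\xi_i\big]+\sum_ip_i\mathbb E\big[d^i(\chi(e)-\chi(e^i))\xi_i\big].$$

Put $\bar d=\sum_ip_i\mathbb Ed^i$. The last sum is at most

$$\frac\lambda\tau\sum_ip_i\mathbb E[d^i\xi_i^2]=\frac{\lambda\sigma^2}{\tau}\,\bar d=\tau\bar d.$$

By (2), $\mathbb Ed\le2\bar d$. Summing over $(h,x)$ gives $\Lambda\le\Gamma+\frac32\sqrt\lambda\sum_{h,x}\bar d\sigma$. Again by (2),

$$\sum_{h,x}\bar d\le2H,\qquad\sum_{h,x}\bar d\sigma^2=\sum_{h,x}\sum_ip_i\mathbb E[d^i\xi_i^2]\le2\Xi.$$

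With (3), we obtain $\Lambda\le(4H\lambda+3\sqrt{H\lambda})\sqrt\Xi\le1.6\sqrt\Xi$. Step 3 then gives $\Xi\le1/4+1.6\sqrt\Xi$, so $\sqrt\Xi\le2$. ∎

## B Remaining proofs for Section 4

**Theorem 4.2(b).** The claim is trivial if $N_{\min}<4$. Otherwise let $N'=\lfloor N/4\rfloor\ge N/7$. The weighted estimator with counts $N'$ uses at most $\lfloor N/2\rfloor$ samples, and its fitted kernel lies in $\mathcal P$. Part (a) and Lemma E.1 give

$$R^\star_{\lfloor N/2\rfloor}\le8\sqrt7\,\mathfrak G_N^\star+56H/N_{\min}.$$

Now apply Theorem 4.1. ∎

**Theorem 4.2(c).** Fix $P\in\mathcal P$, and consider the polytope of kernels supported within the support of $P$. On it, every $v_f$ is a polynomial of degree at most $H$ with values in $[0,1]$. Norms on a finite-dimensional space are equivalent, so the first and second derivatives along the polytope are bounded uniformly in $f$.

With counts $2kN$, the remainder of the linearization at $P$ thus has expected sup-norm $O(1/k)$. The multinomial central limit theorem, together with bounded second moments, gives

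$$\sqrt k\,\Delta_{2kN}(P)\to\sqrt2\,\mathfrak G_{2N}(P)=\mathfrak G_N(P).$$

Apply Theorem 3.1 and take the supremum over $P$. ∎

**Proposition 4.4.** Write $\|\cdot\|_x$ for the $L^2(P_x)$ norm. The total reward has variance at most $1/4$, so $\sum_{h,x}d_h(x)\sigma_{h,x}^2\le1/4$. It follows that

$$\|\psi(x,\cdot)\|_x\le\sum_hd_h(x)\sigma_{h,x},\qquad\sum_{h,x}d_h(x)\sigma_{h,x}\le\frac{\sqrt H}2,\qquad\sum_x\frac{\|\psi(x,\cdot)\|_x^2}{N_x}\le\frac14\max_x\frac{w(x)}{N_x}.\tag{4}$$

Part (i) follows from the last bound and the Gaussian maximal inequality.

For (ii), put $W_x(\xi)=\sum_yg_{x,y}\sqrt{P_x(y)}\,\xi(y)$. Let $g^\star$ be the maximum over $x$ of the Euclidean norm of $(g_{x,y})_{y\in\operatorname{supp}P_x}$. Then $|W_x(\xi)|\le g^\star\|\xi\|_x$. Gaussian concentration gives $\mathbb Eg^\star\le\sqrt B+\sqrt{2\log(SA)}$. Now use (4).

For (iii), let $\xi^\star_{h,x}$ be the centered optimal value, and put $W^\star=\max_{h,x}|W_x(\xi^\star_{h,x})|/\|\xi^\star_{h,x}\|_x$, with $0/0=0$. Then $W^\star\le g^\star$ and $\mathbb EW^\star\le\sqrt{2\log(2SAH)}$. Since $\|\xi_{h,x}-\xi^\star_{h,x}\|_x\le\epsilon_{\rm opt}$,

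$$|W_x(\xi_{h,x})|\le W^\star\sigma_{h,x}+2g^\star\epsilon_{\rm opt}.$$

Sum against $d_h(x)/\sqrt{N_x}$ and use (4). ∎

## C Proofs of the upper bounds in Section 5

Fix an instance, and let $\mathcal P$ consist of the kernels supported within the support of its kernel. At most $HSA\le H/d_m$ observation-action pairs occur. Let $\rho(\pi,\pi')$ be the maximum of $|u_\pi-u_{\pi'}|$ over these pairs.

**Lemma C.1.** For every $P\in\mathcal P$ and $\pi,\pi'\in\Pi$, with $\rho=\rho(\pi,\pi')$,

$$|v_\pi(P)-v_{\pi'}(P)|\le CA\rho,\qquad\sum_x\|\psi_\pi(x,\cdot)-\psi_{\pi'}(x,\cdot)\|_x^2\le CHA^2\rho^2.$$

*Proof.* If $A\rho>1/6$, use $0\le v\le1$ and (4). Otherwise, draw a trajectory under

$$\bar\pi=\frac{H\pi+1/A}{H+1}\ge\frac{u_\pi^2}{2AH}.$$

Let $\ell_h,\ell_h'$ be the one-step likelihood ratios of $\pi,\pi'$ with respect to $\bar\pi$. We have $\ell_h\le1+1/H$ and $|\pi-\pi'|\le3\rho u_\pi/H$. So, conditionally on the history up to $s_h$,

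$$\mathbb E(\ell_h-1)^2\le\frac1H,\qquad\mathbb E(\ell_h-\ell_h')^2\le\frac{18A^2\rho^2}H,\qquad\mathbb E(\ell_h'-1)^2\le\frac3H.$$

Let $L_h,L_h'$ be the running products, so that $L_h\le e$. The martingale $U_h=L_h-L_h'$ has increments $U_{h-1}(\ell_h'-1)+L_{h-1}(\ell_h-\ell_h')$. Hence

$$\mathbb EU_h^2\le(1+6/H)\,\mathbb EU_{h-1}^2+36e^2A^2\rho^2/H,$$

and $\mathbb EU_H^2\le CA^2\rho^2$.

The total reward $R$ is at most $1$ wherever $U_H\ne0$. The first claim follows from $v_\pi-v_{\pi'}=\mathbb E[U_HR]$.

For the second, put $\phi=\psi_\pi-\psi_{\pi'}$ and $\Sigma=\sum_h\phi(x_h,s_{h+1})$. Each $\phi(x,\cdot)$ is centered under $P_x$, so

$$\mathbb E_\pi[R\Sigma]=\sum_{x,y}P_x(y)\phi(x,y)\psi_\pi(x,y),$$

and likewise for $\pi'$. Subtracting gives $\sum_x\|\phi(x,\cdot)\|_x^2=\mathbb E[U_HR\Sigma]$. The terms of $\Sigma$ are martingale differences, so $\mathbb E\Sigma^2\le H\sum_x\|\phi(x,\cdot)\|_x^2$. Cauchy–Schwarz finishes the proof. ∎

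**Theorem 5.2(a).** Let $\mathcal N(\gamma)$ be the least size of a $\gamma$-net of $(\Pi,\rho)$. Take a minimal $\epsilon_0$-net $\Pi_0$, with $\epsilon_0=c\epsilon/A$. Apply Lemma C.1 to $P$ and to $\widehat P$. The uniform error over $\Pi$ exceeds that over $\Pi_0$ by at most $\epsilon/2$.

By Lemma E.2, for $\gamma\in[\epsilon_0,1]$,

$$\log\mathcal N(\gamma)\lesssim\iota^2\big(1+\dim_{\epsilon_0/8}(\Pi)\big)/\gamma^2.$$

By Lemma C.1 and (4), the Gaussian process defining $\mathfrak G_N$ has canonical distance at most $\sqrt{H/N}\min(1,CA\rho)$. Dudley's inequality for $\Pi_0$ gives

$$\mathfrak G_N^\star\lesssim\sqrt{\frac HN}\Big(1+A\int_0^1\sqrt{\log\mathcal N(\max(\gamma,\epsilon_0))}\,d\gamma\Big)\lesssim A\iota^2\sqrt{\frac{H\big(1+\dim_{\epsilon_0/8}(\Pi)\big)}N}.$$

Apply Theorem 4.2(b) and Lemma 2.2, using $H/N\le2/(nd_m)$. ∎

**Upper bound in Theorem 5.3.** By Lemma E.3, $\log|\Pi|\le D\log(SA^2)$. Proposition 4.4(i), Theorem 4.2(b) and Lemma 2.2 give the first term of the minimum. Corollary 4.5 gives the second. ∎

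## D Proofs of the lower bounds in Section 5

Both bounds reduce to one guessing problem. Let $\zeta$ be uniform on $\{\pm1\}^D$. In each of $n$ independent rounds, a *label* is shown with probability $\beta$. When shown, it equals $(i,b)\in[D]\times\{\pm1\}$ with probability

$$\frac{1+b\zeta_i\eta}{2D}.\tag{5}$$

**Lemma D.1.** Let $\mathcal K\subseteq[0,1]^D$ satisfy $\mathcal R:=\mathbb E\sup_{q\in\mathcal K}\zeta\cdot q\ge\alpha D$, where $\alpha\in(0,1]$. If

$$\eta+\eta^2n\beta/D\le c/\log(4/\alpha),$$

then every $\widehat q\in\mathcal K$ chosen from the labels satisfies $\mathcal R-\mathbb E[\zeta\cdot\widehat q]\ge\alpha D/4$.

*Proof.* Let $Z_i$ be the sum of $b$ over the labels with index $i$. The posterior mean of $\zeta_i$ is $m_i=\tanh(Z_i\operatorname{artanh}\eta)$, so $|m_i|\le2\eta|Z_i|$.

Given $\zeta$, the variable $Z_i$ has variance at most $n\beta/D$. Its mean has absolute value $\eta n\beta/D\le1/(8\eta)$. Bernstein's inequality gives

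$$\mathbb P(|m_i|>1/2)\le2\exp\Big(-\frac{c'}{\eta+\eta^2n\beta/D}\Big)\le\frac\alpha2.$$

Let $\bar m$ be $m$ clipped coordinatewise to $[-1/2,1/2]$. Its law is invariant under flipping the sign of any coordinate. The contraction principle therefore gives $\mathbb E\sup_{q\in\mathcal K}\bar m\cdot q\le\mathcal R/2$. Clipping changes a coordinate by at most $1/2$, so

$$\mathbb E[\zeta\cdot\widehat q]=\mathbb E[m\cdot\widehat q]\le\mathcal R/2+\alpha D/4.\qquad∎$$

The next lemma shows that an episode can amplify a small change in an action probability. Let $T=\lfloor H/4\rfloor$, so that $T\ge H/8$.

**Lemma D.2.** Let $\gamma\in(0,1]$, and let $p_-<p_+$ in $[0,1]$ satisfy $\sqrt{1+Hp_+}-\sqrt{1+Hp_-}=2\gamma$. There is a function $\Phi$ with values in $[0,1]$ such that $q(p)=\mathbb E\Phi(\mathrm{Bin}(T,p))$ is nondecreasing and $q(p_+)-q(p_-)\ge\gamma/50$.

*Proof.* Put $u=\sqrt{1+Hp_-}\ge1$. Then $4\gamma u/H\le p_+-p_-\le8u/H$. Let $\Phi(k)$ be $\frac12+(k-Tp_-)/(16u)$, clipped to $[0,1]$. With $X\sim\mathrm{Bin}(T-1,p)$,

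$$q'(p)=T\,\mathbb E[\Phi(X+1)-\Phi(X)]\ge0.$$

For $p\in[p_-,p_+]$ we have $|\mathbb EX-Tp_-|\le3u$ and $\operatorname{Var}X\le9u^2/4$. By Chebyshev's inequality, $|X-\mathbb EX|\le4u$ with probability at least $3/4$. On this event neither $\Phi(X)$ nor $\Phi(X+1)$ is clipped. Thus $q'(p)\ge3T/(64u)$. Integrate over $[p_-,p_+]$. ∎

**Theorem 5.2(b).** Take shattered points $(o_i,a_i)$ with levels $t_i$. Apply Lemma D.2 to the two probabilities with $\sqrt{1+Hp}=t_i\pm\gamma$, obtaining $\Phi_i$. Put

$$q_i(\pi)=\mathbb E\,\Phi_i\big(\mathrm{Bin}(T,\pi(a_i\mid o_i))\big).$$

Centering each $q_i$ at the midpoint of its gap does not change $\mathcal R$. Shattering then shows that $\mathcal K=\{q(\pi):\pi\in\Pi\}$ satisfies Lemma D.1 with $\alpha=\gamma/100$.

*The MDP.* Evaluation starts at a hub state, and an episode has three phases.

1. Under every action, the hub is left with probability $1/H$ per step. On leaving, a label $(i,b)$ is drawn from (5).
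2. The process spends $T$ steps in states with observation $o_i$. These states record $(i,b)$, the elapsed steps, and the number $k$ of times $a_i$ has been played.
3. With probability $\Phi_i(k)$, it enters an absorbing state with reward $(1+b)/(2H)$ per step. Otherwise it enters one with reward $1/(2H)$ per step.

All other rewards are zero, and the hub and absorbing states have arbitrary observations. There are at most $DH^2$ states. If $\tau$ is the geometric holding time at the hub, then

$$v_\pi=\frac\kappa2\Big(1+\frac\eta D\,\zeta\cdot q(\pi)\Big),\qquad\kappa=\frac{\mathbb E(H-\tau-T)_+}H\ge c.$$

*The data.* The behavior policy plays uniformly. It starts at the hub with probability $2Ad_m\le1/2$, and otherwise at a uniform non-hub state. Each hub pair has occupancy at least $d_m$, because $\mathbb E\min(\tau,H)\ge H/2$. Every other pair has occupancy at least $1/(2ADH^3)\ge d_m$.

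An episode depends on $\zeta$ only through its label. It has a label with probability $\beta\le2Ad_m$, which does not depend on $\zeta$. So the data can be simulated from the guessing problem.

*Conclusion.* Under the condition of Lemma D.1, every learner has expected regret at least $\kappa\eta\gamma/800$. Set $\eta=C\epsilon/\gamma$ so that this exceeds $3\epsilon$. The condition then holds whenever

$$\epsilon\le\frac{c\gamma}{\log(2/\gamma)}\qquad\text{and}\qquad n\le\frac{c\gamma^2D}{A\log(2/\gamma)\,d_m\epsilon^2}.$$

This bounds $n_{\rm learn}$. An estimator with expected uniform error $\epsilon$ would give a learner with regret at most $3\epsilon$ by approximate maximization. So the bound also holds for $n_{\rm OPE}$. ∎

**Lower bound in Theorem 5.3.** Let $s_0,\dots,s_{D-1}$ be shattered, and let $a_i$ be one of the two designated actions at $s_i$. Put $D'=D-2$.

The hub is $s_0$, and all other states are absorbing. Action $a_0$ leaves the hub with probability $1/H$, and the other actions stay there. On leaving, draw a label $(i,b)$ from (5), with $D'$ in place of $D$. Move to $s_i$ if $b=1$, and to $s_{D-1}$ otherwise. The reward is $1/H$ at $(s_i,a_i)$ for $1\le i\le D'$, and zero elsewhere.

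For policies with $\pi(s_0)=a_0$, the vector $q(\pi)=(\mathbf 1\{\pi(s_i)=a_i\})_{i\le D'}$ ranges over all of $\{0,1\}^{D'}$. The value from the hub is

$$v_\pi=\frac\kappa{2D'}\sum_{i=1}^{D'}(1+\eta\zeta_i)q_i(\pi),\qquad\kappa=\frac{\mathbb E(H-\tau)_+}H\ge c.$$

Use the same behavior policy and starting rule as above. Hub pairs have occupancy at least $d_m$, and absorbing pairs at least $1/(2SA)\ge d_m$. An episode that starts at the hub leaves it with probability at most $1/A$, so $\beta\le2d_m$.

Suppose an estimator has expected uniform error at most $\epsilon$. Subtract the known term $\frac\kappa{2D'}\sum_iq_i(\pi)$ from its estimates and maximize over these policies. This yields $\widehat q$ with

$$\mathcal R-\mathbb E[\zeta\cdot\widehat q]\le\frac{4D'\epsilon}{\kappa\eta}.$$

For $\eta=C\epsilon$ and $\epsilon\le c$, this contradicts Lemma D.1 with $\alpha=1/2$ unless $n\ge cD'/(d_m\epsilon^2)$. Finally, $D'\ge D/3$. ∎

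## E Assisting lemmas

**Lemma E.1.** Let $W,W'$ be centered Gaussian vectors with $\operatorname{Cov}W\preceq\operatorname{Cov}W'$. Then $\mathbb E\|W\|\le\mathbb E\|W'\|$ for every seminorm.

*Proof.* The vector $W'$ has the law of $W$ plus an independent centered Gaussian vector. Apply Jensen's inequality. ∎

**Lemma E.2 (Alon et al., 1997).** Consider a class of functions from an $M$-point set to an interval of length $B$, and let $0<\gamma\le B$. The class contains a $\gamma$-net in the sup-norm whose log-size is at most $C(1+\mathrm{fat}_{\gamma/8})\log^2(2MB/\gamma)$.

**Lemma E.3 (Natarajan, 1989).** A class of maps from $S$ points to $A$ labels with Natarajan dimension $D$ has at most $(SA^2)^D$ members.

**Lemma E.4 (standard facts; see Ledoux and Talagrand, 1991).** Let $\zeta_j$ be independent uniform signs and $g_j$ independent standard normals.

- For vectors $z_j$ and any seminorm, $\mathbb E\|\sum_j\zeta_jz_j\|\le\sqrt{\pi/2}\;\mathbb E\|\sum_jg_jz_j\|$.
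- (Contraction.) If $|a_j|\le a$ for all $j$, then $\mathbb E\sup_{q\in\mathcal K}\sum_ja_j\zeta_jq_j\le a\,\mathbb E\sup_{q\in\mathcal K}\sum_j\zeta_jq_j$.
- (Dudley.) Let $(W_f)$ be a centered Gaussian process with covering numbers $\mathcal N(\cdot)$ in its canonical distance. Then $\mathbb E\sup_f|W_f|\lesssim\sup_f(\mathbb EW_f^2)^{1/2}+\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$.
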